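# FAILURE OF THE BASIC PRINCIPLES OF VARIATIONAL ANALYSIS IN A GÂTEAUX DIFFERENTIABILITY SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense Fréchet differentiability of convex functions on a Banach space implies the extremal principle, the fuzzy sum rule, and dense Fréchet differentiability of Lipschitz functions. We show that the Gâteaux counterparts of these implications are all false. On the Skorokhod space $D[0,1]$ with the supremum norm, every continuous convex function is densely Gâteaux differentiable, while some Lipschitz function has no Dini–Hadamard subgradient or supergradient at any point.

The example comes from a characterization. Suppose that the quotient of $X$ by some separable subspace has a strong Markushevich basis. Then every Lipschitz function on $X$ has a Dini–Hadamard subgradient somewhere if and only if the dual ball is weakly Stegall. This holds if and only if $X$ satisfies a variational principle with perturbations Gâteaux differentiable at the minimum point. If $X$ is also isomorphic to its square, these properties are equivalent to the extremal principle and to the fuzzy sum rule for Dini–Hadamard normals and subgradients. All proofs are in ZFC.

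*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46G05, 46B26, 91A44.

*Key words and phrases.* Variational and extremal principles, fuzzy calculus, Dini–Hadamard subdifferential, Gâteaux differentiability spaces, weakly Stegall spaces, Skorokhod space.

## 1. INTRODUCTION

Borwein, Mordukhovich and Shao [1] derived the smooth variational principle, the extremal principle and the fuzzy sum rule from one another in spaces with a bornologically smooth norm. All three statements are true in such spaces. This leaves the question of which property of a Banach space the principles actually express.

For the Fréchet bornology the answer is known. The fuzzy sum rule and the extremal principle hold exactly in Asplund spaces, by Fabian [4] and by Mordukhovich and Shao [13]. Preiss [15] proved that Lipschitz functions on these spaces are densely Fréchet differentiable. Thus convex functions alone decide whether the nonconvex theory works.

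Outside Asplund spaces one uses Dini–Hadamard subgradients and contingent normals. These contain the viscosity constructions of [1] for every bornology and every rank. The study of the spaces in which they are usable goes back to Ioffe [8]. A Gâteaux smooth norm is sufficient [2], and so is a Lipschitz Gâteaux smooth bump [3]; see also [6, 15] for differentiability of Lipschitz functions.

An obvious necessary condition is that $X$ be a *Gâteaux differentiability space* [10]. This means that every continuous convex function on an open convex subset of $X$ is Gâteaux differentiable on a dense set. The Fréchet theory suggests that this condition should also be sufficient. We know of no earlier example showing that it is not.

We prove that it fails to be sufficient in a classical space. The space $D=D[0,1]$ and all its finite powers are Gâteaux differentiability spaces. Nevertheless $D$ carries a Lipschitz function with neither subgradients nor supergradients, and all three principles fail in it (Theorem 4.3). So the theorems of Fabian, Mordukhovich–Shao and Preiss do not extend to Gâteaux differentiability spaces.

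We also identify the correct condition in a large class of spaces containing $D$, namely those with a strong Markushevich basis modulo a separable subspace. The condition is that the dual ball be *weakly Stegall*. This notion, due to Kalenda, is described by a topological game [9, 11]. Moors and Somasundaram used it in their construction of a Gâteaux differentiability space that is not weak Asplund [12].

The main new result is Theorem 3.1, which turns a winning strategy in this game into one Lipschitz function without subgradients. The function is a supremum over the plays of the game, and such a supremum need not be attained. We add a small nonconvex term that creates a kink whenever attainment fails. It uses the fact that each vector has countable support in an uncountable basis, so that infinitely many unused directions are always available.

Some of the tools have earlier sources. Our variational principle combines the category method of [3] with a game argument in the spirit of [16]. The cutoffs in Section 3 resemble those of Toruńczyk [17]. The decreasing weights in Section 4 follow an idea of Preiss [15].

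Section 2 contains the definitions and a variational principle valid whenever the dual ball is weakly Stegall. Section 3 gives the construction and the characterization. Section 4 applies them to $D$.

All spaces are real Banach spaces. We write $B^*$ for the dual unit ball with its weak-star topology and $B_r(x)$ for a closed ball. For $A\subset X^*$ and $y\in X$ put
$$\operatorname{osc}(y,A):=\sup\{a^*(y)-b^*(y): a^*,b^*\in A\}.$$
For convex $g$, the symbols $\partial g$ and $\partial_\eta g$ denote the subdifferential and the $\eta$-subdifferential of convex analysis. We use the Brøndsted–Rockafellar theorem [14] in the following form: if $x^*\in\partial_\eta g(x)$ and $\varepsilon>0$, then $x^*$ is within $\varepsilon$ of $\partial g(x')$ for some $x'\in B_{\eta/\varepsilon}(x)$.

## 2. DINI SUBGRADIENTS AND WEAKLY STEGALL SPACES

**2.1. Definition.** Let $f:X\to(-\infty,\infty]$ be finite at $x$. Its *Dini–Hadamard subdifferential* $\partial^-f(x)$ consists of all $x^*\in X^*$ such that
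$$x^*(v)\le d^-f(x;v):=\liminf_{u\to v,\ t\downarrow0}\frac{f(x+tu)-f(x)}{t}\qquad\text{for all }v\in X.$$
The *contingent normal cone* $N^-(x;\Omega)$ is the Dini–Hadamard subdifferential of the indicator function of $\Omega$ at $x\in\Omega$.

Suppose that $g$ is Lipschitz near $x$ and Gâteaux differentiable at $x$, and that $f+g$ has a local minimum at $x$. Then $-\nabla g(x)\in\partial^-f(x)$.

We say that a function $\varphi$ has a *kink* at $x$ if, for some $h\in X$,
$$\limsup_{\tau\downarrow0}\frac{\varphi(x+\tau h)+\varphi(x-\tau h)-2\varphi(x)}{\tau}>0. \tag{2.1}$$
In this case $\partial^-(-\varphi)(x)=\emptyset$. A continuous convex function has a kink at every point where it is not Gâteaux differentiable.

**2.2. Definition.** Two players alternately choose nonempty subsets of $B^*$,
$$A_1\supset A_1'\supset A_2\supset A_2'\supset\cdots.$$
Player I chooses the sets $A_n$. Player II chooses $A_n'$, which must be relatively weak-star open in $A_n$. Player I wins if $\bigcap A_n$ has at least two points. The ball $B^*$ is *weakly Stegall* if I has no winning strategy.

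The equivalent definition by minimal usco maps [9, 11] will not be needed. The property does not depend on the choice of an equivalent norm. It holds if $X$ is separable, because $B^*$ is then metrizable.

**2.3. Definition.** The space $X$ has a *strong basis modulo a separable subspace* if there are a separable closed subspace $Y$ and a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$, with all $e^*_\gamma$ vanishing on $Y$, such that every $x\in X$ satisfies
$$x\in\overline{\operatorname{span}}\,\big(Y\cup\{e_\gamma:\gamma\in\operatorname{supp}x\}\big),\qquad \operatorname{supp}x:=\{\gamma:e_\gamma^*(x)\ne0\}. \tag{2.2}$$

This says that $X/Y$ has a strong Markushevich basis. It holds, for instance, if $X/Y$ is weakly compactly generated or is $C(K)$ for a Valdivia compact $K$; see [7]. The class is stable under finite products. We normalize $\|e_\gamma^*\|=1$ and write $x_\gamma:=e^*_\gamma(x)$. Then $(x_\gamma)\in c_0(\Gamma)$ by (2.2).

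No basis is needed in the rest of this section. Let $\mathcal G$ be the set of convex functions $g:X\to\mathbb R$ for which $g-\|\cdot\|$ is bounded. It is complete under the uniform metric. Its members are 1-Lipschitz, and their $\eta$-subgradients lie in $B^*$.

Fix a proper lower semicontinuous (l.s.c.) function $f$ that is bounded below. For $g\in\mathcal G$ and $\eta>0$ define the nonempty sets
$$S(g,\eta):=\{x:(f+g)(x)\le\inf(f+g)+\eta\},\qquad T(g,\eta):=\bigcup_{x\in S(g,\eta)}\partial_\eta g(x).$$
If $\|g'-g\|_\infty\le\eta$, then
$$S(g',\eta)\subset S(g,3\eta)\quad\text{and}\quad T(g',\eta)\subset T(g,3\eta). \tag{2.3}$$
Hence, for each $W\subset X^*$, the set
$$\mathcal G(W):=\{g\in\mathcal G: T(g,\eta)\subset W\text{ for some }\eta>0\}$$
is open. For an open set $O\subset\mathcal G$ put
$$A(O):=\{x^*\in B^*: O\cap\mathcal G(W)\neq\emptyset\text{ for every weak-star neighborhood }W\text{ of }x^*\}.$$
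This set is weak-star compact and increases with $O$. If $O\subset\mathcal G(W)$, then $A(O)$ lies in the weak-star closure of $W$.

**2.4. Lemma.** *Let $O\subset\mathcal G$ be nonempty and open, and let $C$ be the weak-star closed convex hull of $A(O)$. Then $O$ meets $\mathcal G(C+\varepsilon B^*)$ for every $\varepsilon>0$. In particular, $A(O)\ne\emptyset$.*

**Proof.** Choose $g_0\in O$ and $r>0$ such that the closed $r$-ball about $g_0$ lies in $O$. After adding a constant to $f$ we have $\inf(f+g_0)=0$. By Zorn's lemma there is a minimal convex function $g_1$ with
$$\max\{-f,\,g_0-r\}\le g_1\le g_0.$$
Let $U$ be the open set on which $g_1>g_0-r$.

We first show that
$$O\cap\mathcal G(W)\ne\emptyset\quad\text{whenever }x\in U\text{ and }W\supset\partial g_1(x)\text{ is weak-star open}. \tag{2.4}$$
By compactness, choose $\delta>0$ with $\partial_{2\delta}g_1(x)\subset W$ and $g_1(x)-\delta\ge g_0(x)-r$. Define
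$$\tilde g(w):=\inf\{\lambda(g_1(x)-\delta)+(1-\lambda)g_1(y):\ w=\lambda x+(1-\lambda)y,\ 0\le\lambda\le1\}.$$
This function is convex, and $g_0-r\le\tilde g\le g_1$, so $\tilde g\in O$. Since $\tilde g(x)<g_1(x)$, minimality gives $\inf(f+\tilde g)=-4\eta$ with $\eta>0$.

Let $w\in S(\tilde g,\eta)$ and $z^*\in\partial_\eta\tilde g(w)$. Since $f+g_1\ge0$, we have $\tilde g(w)\le g_1(w)-3\eta$. Choose $\lambda,y$ attaining the infimum defining $\tilde g(w)$ to within $\eta$. Convexity of $g_1$ then gives $\lambda\delta\ge2\eta$. The affine function $\ell:=\tilde g(w)-\eta+z^*(\cdot-w)$ lies below $g_1$, and
$$\lambda\big(g_1(x)-\delta-\ell(x)\big)+(1-\lambda)\big(g_1(y)-\ell(y)\big)\le2\eta.$$
Hence $\ell(x)\ge g_1(x)-2\delta$, so $z^*\in\partial_{2\delta}g_1(x)\subset W$. This proves (2.4).

Next, $\partial g_1(x)$ meets $A(O)$ for every $x\in U$. Indeed, for each finite-dimensional subspace $E$ and each $n$, choose $x_{E,n}\in U\cap(x+E)\cap B_{1/n}(x)$ at which the restriction of $g_1$ to $x+E$ is differentiable. All members of $\partial g_1(x_{E,n})$ agree on $E$. Select one of them for each $(E,n)$, and let $x^*$ be a weak-star cluster point of the resulting net. Then $x^*\in\partial g_1(x)$. Every basic neighborhood of $x^*$ contains a whole set $\partial g_1(x_{E,n})$, so $x^*\in A(O)$ by (2.4).

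It follows that $\partial g_1(U)\subset C$. Otherwise some $x\in U$, $x^*\in\partial g_1(x)$ and $v\in X$ satisfy $x^*(v)>\sup_{z^*\in C}z^*(v)$. By monotonicity, $\partial g_1(x+tv)$ misses $C$ for all $t>0$. This contradicts the preceding paragraph for small $t$.

Finally, take $0<\theta<\min\{1,\varepsilon/8\}$ and put $g_2:=(1-\theta)g_1+\theta g_0\in O$ and $\eta:=\theta r/2$. Then $\inf(f+g_2)=0$. If $x\in S(g_2,\eta)$, then $(f+g_0)(x)\le r/2$, and hence $g_1(x)\ge g_0(x)-r/2$. So $U$ contains the open ball of radius $r/4$ about $x$. Moreover, $\partial_\eta g_2(x)\subset\partial_{2\theta r}g_1(x)$ and $2\theta r/\varepsilon<r/4$. The Brøndsted–Rockafellar theorem gives $T(g_2,\eta)\subset C+\varepsilon B^*$. $\square$

**2.5. Theorem.** *Suppose that $B^*$ is weakly Stegall. Let $f:X\to(-\infty,\infty]$ be proper, l.s.c. and bounded below. Let $p$ be an equivalent norm, and let $G$ be a convex function with $G-p$ bounded. Then for each $\eta>0$ there is a convex $g$ with $\|g-G\|_\infty\le\eta$ such that $f+g$ attains its minimum at a point where $g$ is Gâteaux differentiable. The function $g$ is 1-Lipschitz with respect to $p$.*

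**Proof.** We may assume that $p=\|\cdot\|$. For each $\varepsilon>0$, consider the set of $g\in\mathcal G$ with $\operatorname{diam}S(g,\eta')<\varepsilon$ for some $\eta'>0$. It is open by (2.3).

It is also dense. Given $g$ and $0<\theta\le1/2$, let $x_\theta$ minimize $f+(1-\theta)g$ to within $\theta^2$. The points $x_\theta$ stay bounded, so
$$g_\theta:=(1-\theta)g+\theta\|\cdot-x_\theta\|$$
tends to $g$ in $\mathcal G$ as $\theta\downarrow0$. Also $S(g_\theta,\theta^2)\subset B_{2\theta}(x_\theta)$.

We now describe a strategy for I. Let $O_1$ be the open $\eta$-ball about $G$. Given a nonempty open set $O_n$, let $C_n$ be the weak-star closed convex hull of $A(O_n)$. By Lemma 2.4 and the density just proved, there is a nonempty open set $O_n'$ with these properties:

- its diameter is less than $1/n$ and its closure lies in $O_n$;
- $O_n'\subset\mathcal G(C_n+n^{-1}B^*)$;
- each $g\in O_n'$ has $\operatorname{diam}S(g,\eta')<1/n$ for some $\eta'>0$.

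Player I plays $A_n:=A(O_n')$. Suppose that II answers $A_n\cap V$, with $V$ weak-star open. Choose a weak-star open set $W$ that meets $A_n$ and has closure in $V$, and put $O_{n+1}:=O_n'\cap\mathcal G(W)$. This set is nonempty and open, and $A(O_{n+1})\subset A_n\cap V$. So the next move is legal.

The strategy is not winning. Hence in some play the compact sets $A_n$ decrease to a single point $x^*$. Let $g\in\bigcap O_n'$. The closed sets $S(g,\eta')$ shrink to a minimum point $x$ of $f+g$. For all $n$,
$$\partial g(x)\subset C_{n+1}+(n+1)^{-1}B^*,$$
and $C_{n+1}$ lies in the weak-star closed convex hull of $A_n$. Since $\sup_{z^*\in A_n}z^*(v)\to x^*(v)$ for every $v$, we obtain $\partial g(x)=\{x^*\}$. $\square$

## 3. MAIN RESULTS

We begin with the construction on which the converse statements rest.

**3.1. Theorem.** *Let $X$ have a strong basis modulo a separable subspace, and suppose that $B^*$ is not weakly Stegall. Then there is a Lipschitz function $\varphi:X\to\mathbb R$ with a kink at every point. In particular, $\partial^-(-\varphi)(x)=\emptyset$ for all $x\in X$.*

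**Proof.** If the support function of some nonempty subset of $B^*$ is nowhere Gâteaux differentiable, take it for $\varphi$. We assume from now on that there is no such subset.

Fix a winning strategy for I and a countable dense set $Y_0\subset Y$. Put $\kappa:=\max\{|\Gamma|,\aleph_0\}$. Then $X$ has a dense subset $Q$ with $|Q|\le\kappa$.

*Step 1. Rates of convergence.* For each nonempty $A\subset B^*$, choose a point $x_A$ at which the support function of $A$ is Gâteaux differentiable. The slices
$$A[k]:=\Big\{z^*\in A: z^*(x_A)>\sup_{a^*\in A}a^*(x_A)-1/k\Big\}$$
consist of $1/k$-subgradients at $x_A$. Therefore $\operatorname{osc}(y,A[k])\to0$ for every $y\in X$.

Each $t\in\mathbb N^{\mathbb N}$ determines a play in which II answers $A_n$ by $A_n[t_n]$. Since I wins, there are $y\in Q$ and $i\in\mathbb N$ with $\operatorname{osc}(y,\bigcap A_n)>1/i$. Fix $(y,i)$ and consider all $t$ with this property. Once $t_1,\dots,t_{n-1}$ are given, only finitely many values of $t_n$ are possible. So these sequences $t$ have a common pointwise bound.

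Thus a family of at most $\kappa$ sequences dominates every member of $\mathbb N^{\mathbb N}$ pointwise. In particular, $\kappa=|\Gamma|$ is uncountable.

We may take each dominating sequence $d$ to be strictly increasing. Put $d_0:=0$, and set $r_k:=1/n$ for $d_{n-1}<k\le d_n$. This gives a family $\mathcal R$ of at most $\kappa$ null sequences in $[0,1]$ such that
$$\text{every null sequence in }[0,1]\text{ is dominated pointwise by some }r\in\mathcal R. \tag{3.1}$$

*Step 2. The space of plays.* Let $\mathcal B$ be a base of $B^*$ with $|\mathcal B|\le\kappa$, regarded as a discrete set. Let $M\subset\mathcal B^{\mathbb N}$ consist of the sequences $m=(V_n(m))_n$ for which the answers $A_n\cap V_n(m)$ form a legal play against the strategy. The set $M$ is closed. The $n$th move $A_n(m)$ of I depends only on the first $n-1$ terms of $m$. Put
$$F(m):=\bigcap_n\overline{A_n(m)},$$
where the closures are weak-star closures. Each $F(m)$ has at least two points. We need two further facts.

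(F1) If $m_j\to m$ and $z_j^*\in F(m_j)$, then all weak-star cluster points of $(z_j^*)$ lie in $F(m)$.

(F2) Let a weak-star open set $W$ meet $F(m)$, and let $y\in X$ and $i,n\in\mathbb N$. Then some $m'\in M$ has the same first $n$ terms as $m$ and satisfies $F(m')\subset W$ and $\operatorname{osc}(y,A_{n+2}(m'))<1/i$.

The first is immediate. For the second, choose $V\in\mathcal B$ containing a point of $F(m)\cap W$, with $\overline V\subset W$ and $\operatorname{osc}(y,V)<1/i$. It meets $A_{n+1}(m)$. Use it as the $(n+1)$st term and continue legally.

*Step 3. Tests.* A *test* is a family $\rho=(\rho_\gamma)_{\gamma\in\Gamma}$ of continuous functions $M\to[0,1]$ in which each member is repeated uncountably often. Any nonempty collection of at most $\kappa$ such functions can be listed as a test.

Give $\mathbb N\cup\{\infty\}$ its compact topology and put $r_\infty:=0$. For each continuous $k:M\to\mathbb N\cup\{\infty\}$, fix a test $\rho[k]$ listing the functions $m\mapsto r_{k(m)}$, $r\in\mathcal R$.

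For each infinite set $C\subset\mathcal B$ make the following choices.

- If $|C|$ has countable cofinality, write $C$ as an increasing union of sets $C^k$, $k\in\mathbb N$, of smaller cardinality.
- If $|C|$ has uncountable cofinality, well-order $C$ in type $|C|$. List its proper initial segments as $(C_\gamma)_{\gamma\in\Gamma}$, each uncountably often. Each $C_\gamma$ has smaller cardinality than $C$, and every countable subset of $C$ lies in some $C_\gamma$.

For finite $s\subset\Gamma$, let $\mathcal C(s)$ be the smallest family that contains $\mathcal B$ and is closed under the operations $C\mapsto C^k$ ($k\in\mathbb N$) and $C\mapsto C_\gamma$ ($\gamma\in s$), where these are defined. It is countable and increases with $s$.

We attach the following tests to $s$, with the convention $\min\emptyset=\infty$.

(T1) The tests $\rho[k_{y,i}]$ for $y\in Y_0\cup\{e_\gamma:\gamma\in s\}$ and $i\in\mathbb N$, where
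$$k_{y,i}(m):=\min\{n:\operatorname{osc}(y,A_n(m))<1/i\}.$$

(T2) The tests $\rho[k_{C,n}]$ for $n\in\mathbb N$ and infinite $C\in\mathcal C(s)$ with $|C|$ of countable cofinality, where
$$k_{C,n}(m):=\min\{k:V_n(m)\in C^k\}.$$

(T3) For $n\in\mathbb N$ and $C\in\mathcal C(s)$ with $|C|$ of uncountable cofinality, the test in which $\rho_\gamma$ is the characteristic function of $\{m:V_n(m)\in C_\gamma\}$.

Countably many tests are attached to $s$. Enumerate them as $\rho^{s,l}$, $l\in\mathbb N$. A test attached to $s$ is also attached to every larger finite set.

*Step 4. The function.* For rational $\delta>0$ and finite $s\subset\Gamma$, let $\psi_{\delta,s}(x)$ be the positive part of
$$\min\Big\{\frac\delta2,\ \min_{\gamma\in s}\big(|x_\gamma|-\delta\big),\ \inf_{\gamma\notin s}\big(\delta-|x_\gamma|\big)\Big\}.$$
It is positive exactly when $s=\{\gamma:|x_\gamma|>\delta\}$ and no $|x_\gamma|$ equals $\delta$. Define
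$$b_{\delta,l}(m,x):=\sup_{s,\gamma}\ \min\big\{\psi_{\delta,s}(x),\ |x_\gamma|,\ \rho^{s,l}_\gamma(m)\big\}.$$
This function takes values in $[0,1]$ and is 1-Lipschitz in $(x_\gamma)\in c_0(\Gamma)$. For fixed $x$, at most one $s$ contributes and the supremum over $\gamma$ is a uniform limit of finite maxima. Hence $b_{\delta,l}(\cdot,x)$ is continuous on $M$.

Choose positive weights $\varepsilon_{\delta,l}$ with sum 1, and set
$$b:=\sum_{\delta,l}\varepsilon_{\delta,l}\,b_{\delta,l},\qquad \varphi(x):=\sup\{z^*(x)+b(m,x):m\in M,\ z^*\in F(m)\}. \tag{3.2}$$
Then $\varphi$ is 2-Lipschitz, and $b(\cdot,x)$ is continuous for each $x$.

Suppose that $\gamma\notin\operatorname{supp}x$ and $|\tau|\le\delta/2$. Passing from $x$ to $x+\tau e_\gamma$ does not decrease any $\psi_{\delta,s}$ or the modulus of any coordinate. So it does not decrease $b_{\delta,l}$. The remaining terms of $b$ lose at most
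$$\omega(\tau):=|\tau|\sum_{\delta<2|\tau|,\ l\in\mathbb N}\varepsilon_{\delta,l}=o(|\tau|).$$
Therefore, for $\gamma\notin\operatorname{supp}x$ and all $m\in M$,
$$b(m,x+\tau e_\gamma)-b(m,x)\ge-\omega(\tau). \tag{3.3}$$
Keeping one of the nondecreasing terms, we get for $|\tau|\le\delta/2$
$$b(m,x+\tau e_\gamma)-b(m,x)\ge\varepsilon_{\delta,l}\big[b_{\delta,l}(m,x+\tau e_\gamma)-b_{\delta,l}(m,x)\big]-\omega(\tau). \tag{3.4}$$

*Step 5. Tests at a point without a kink.* Suppose, for a contradiction, that $\varphi$ has no kink at $x$. Call a test *active* if it is attached to a finite subset of $\operatorname{supp}x$. Call a sequence $(m_j)$ *maximizing* if there are $z_j^*\in F(m_j)$ with
$$d_j:=\varphi(x)-z_j^*(x)-b(m_j,x)\to0.$$

*Claim.* Let $(m_j)$ be maximizing, and let $\rho$ be an active test with $\rho_\gamma(m_j)\to0$ for each $\gamma\in\operatorname{supp}x$. Then there is a null sequence $(\tau_j)$ in $(0,1]$ such that, for each $\gamma\in\Gamma$, we have $\rho_\gamma(m_j)<\tau_j$ for all large $j$.

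To prove this, choose a rational $\delta>0$ different from all $|x_\gamma|$ and so small that $\rho$ is attached to $s:=\{\gamma:|x_\gamma|>\delta\}$. Write $\rho=\rho^{s,l}$. We have $\psi_{\delta,s}(x)>0$. Since $(x_\gamma)\in c_0(\Gamma)$,
$$\beta_j:=b_{\delta,l}(m_j,x)\le\sup_\gamma\min\{|x_\gamma|,\rho_\gamma(m_j)\}\to0.$$
Put $\tau_j:=\min\{1,(d_j+\beta_j+1/j)^{1/2}\}$, so that $d_j+\beta_j=o(\tau_j)$.

Suppose that $\rho_\gamma(m_j)\ge\tau_j$ for infinitely many $j$. The function $\rho_\gamma$ is repeated uncountably often and $\operatorname{supp}x$ is countable, so we may take $\gamma\notin\operatorname{supp}x$. For all large such $j$ we have $\tau_j\le\psi_{\delta,s}(x)$, and hence
$$b_{\delta,l}(m_j,x\pm\tau_je_\gamma)\ge\tau_j.$$
Use the pair $(m_j,z_j^*)$ in (3.2) at both points $x\pm\tau_je_\gamma$. By (3.4),
$$\varphi(x+\tau_je_\gamma)+\varphi(x-\tau_je_\gamma)-2\varphi(x)\ge2\varepsilon_{\delta,l}(\tau_j-\beta_j)-2d_j-2\omega(\tau_j).$$
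The right side is $2\varepsilon_{\delta,l}\tau_j-o(\tau_j)$. This is a kink at $x$, and the Claim follows.

The Claim has the following consequence:
$$\text{if }\rho[k]\text{ is active, no maximizing sequence has all }k(m_j)\text{ finite and }k(m_j)\to\infty. \tag{3.5}$$
Otherwise pass to a subsequence on which $k(m_j)$ increases strictly. Every member of $\rho[k]$ tends to zero along it, so the Claim supplies $(\tau_j)$. By (3.1), some $r\in\mathcal R$ satisfies $r_{k(m_j)}\ge\tau_j$ for all $j$. This contradicts the Claim.

*Step 6. The supremum at $x$ is attained.* Let $(m_j)$ be maximizing and fix $n$. Let $\mathcal C$ be the union of the families $\mathcal C(s)$ over all finite $s\subset\operatorname{supp}x$. Choose $C\in\mathcal C$ of least cardinality containing $V_n(m_j)$ for infinitely many $j$. Pass to the subsequence of these $j$.

Suppose that $C$ is infinite and $|C|$ has countable cofinality. Each $C^k$ belongs to $\mathcal C$ and has smaller cardinality, so it contains $V_n(m_j)$ for only finitely many $j$. Then $k_{C,n}(m_j)$ is finite and tends to infinity, contrary to (3.5).

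Suppose that $|C|$ has uncountable cofinality, and consider the test (T3) for $C$ and $n$. For $\gamma\in\operatorname{supp}x$ we have $C_\gamma\in\mathcal C$, so minimality gives $\rho_\gamma(m_j)\to0$. But some $C_\gamma$ contains all the $V_n(m_j)$, and for that $\gamma$ we have $\rho_\gamma(m_j)=1$ for all $j$. This contradicts the Claim.

Thus $C$ is finite, and $V_n(m_j)$ is constant along a subsequence. Repeating the argument for each $n$ and diagonalizing, we obtain a maximizing sequence that converges to some $m\in M$. By (F1) and continuity of $b(\cdot,x)$, there is $z^*\in F(m)$ with
$$\varphi(x)=z^*(x)+b(m,x).$$

*Step 7. Conclusion.* Let $y\in Y_0\cup\{e_\gamma:\gamma\in\operatorname{supp}x\}$ and $i\in\mathbb N$. Suppose that $k_{y,i}(m)=\infty$. Apply (F2) with $n=j$ and
$$W=\{w^*:w^*(x)>z^*(x)-1/j\}.$$
This gives a sequence $m_j\to m$, which is maximizing by continuity of $b(\cdot,x)$. It satisfies $k_{y,i}(m_j)=j+2$, contrary to (3.5). Hence $k_{y,i}(m)<\infty$ for all $i$, and $y$ is constant on $F(m)$.

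By (2.2), $x$ is constant on $F(m)$ as well. Take distinct $z_1^*,z_2^*\in F(m)$. They agree on $Y$ and on $e_\gamma$ for $\gamma\in\operatorname{supp}x$. So, after interchanging them if necessary,
$$c:=(z_1^*-z_2^*)(e_\gamma)>0\quad\text{for some }\gamma\notin\operatorname{supp}x.$$
Both functionals attain the supremum (3.2) at $x$. By (3.3),
$$\varphi(x+\tau e_\gamma)+\varphi(x-\tau e_\gamma)-2\varphi(x)\ge c\tau-2\omega(\tau)\qquad(\tau>0).$$
This is a kink at $x$, and the proof is complete. $\square$

We now state the Dini–Hadamard forms of the three principles of [1].

**(VP)** Let $f$ be l.s.c. and bounded below, let $f(\bar x)<\inf f+\varepsilon$, and let $\lambda>0$. Then there are $x_0$ and a convex $(\varepsilon/\lambda)$-Lipschitz function $g$, Gâteaux differentiable at $x_0$, such that $\|x_0-\bar x\|<\lambda$, $f(x_0)<\inf f+\varepsilon$, and $f+g$ attains its minimum at $x_0$.

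**(EP)** Let $\Omega_1,\Omega_2$ be closed and let $\bar x\in\Omega_1\cap\Omega_2$. Suppose that, for a fixed neighborhood $U$ of $\bar x$, there are arbitrarily small vectors $a$ with $(\Omega_1+a)\cap\Omega_2\cap U=\emptyset$. Then for each $\varepsilon>0$ there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^-(x_i;\Omega_i)$ with
$$\|x_1^*\|\ge1-\varepsilon,\qquad\|x_1^*+x_2^*\|\le\varepsilon.$$

**(SR)** Let $\varphi_1$ be Lipschitz near $\bar x$, let $\varphi_2$ be l.s.c. and finite at $\bar x$, and let $\varphi_1+\varphi_2$ have a local minimum at $\bar x$. Then for each $\varepsilon>0$ there are $x_i\in B_\varepsilon(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\varepsilon$ and
$$0\in\partial^-\varphi_1(x_1)+\partial^-\varphi_2(x_2)+\varepsilon B^*.$$

**3.2. Theorem.** *Let $X$ have a strong basis modulo a separable subspace. The following are equivalent:*

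(i) *$B^*$ is weakly Stegall;*

(ii) *(VP) holds in $X$;*

(iii) *every proper l.s.c. function on $X$ has Dini–Hadamard subgradients on a dense subset of its domain;*

(iv) *every Lipschitz function on $X$ has a Dini–Hadamard subgradient at some point;*

(v) *every nonempty closed set $\Omega\ne X$ has a nonzero contingent normal at some point.*

*Condition (i) implies the others in every Banach space.*

**Proof.** (i)⟹(ii). Apply Theorem 2.5 to $G:=(\varepsilon/\lambda)\|\cdot-\bar x\|$ with $2\eta<\inf f+\varepsilon-f(\bar x)$. The minimum point $x_0$ satisfies
$$f(x_0)+(\varepsilon/\lambda)\|x_0-\bar x\|\le f(\bar x)+2\eta<\inf f+\varepsilon,$$
which gives both estimates.

(ii)⟹(iii). Given $\bar x\in\operatorname{dom}f$, add to $f$ the indicator function of a small ball $B_\lambda(\bar x)$ on which $f$ is bounded below. Apply (VP) with a large $\varepsilon$. The resulting point is interior to the ball, so $f$ has a subgradient there.

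The implication (iii)⟹(iv) is trivial, and (iv)⟹(i) is Theorem 3.1.

(i)⟹(v). Take $w\notin\Omega$. Apply Theorem 2.5 to the indicator function of $\Omega$, with $G:=\|\cdot-w\|$ and $2\eta<\operatorname{dist}(w,\Omega)$. At the minimum point $x_0$ we have $g(w)<g(x_0)$. Hence $-\nabla g(x_0)$ is a nonzero normal.

(v)⟹(i). Suppose that I has a winning strategy. Then $\Gamma\ne\emptyset$. Fix $\gamma\in\Gamma$ and put $X_0:=\ker e_\gamma^*$. This space again satisfies Definition 2.3. Let $R:X^*\to X_0^*$ be the restriction map.

Player I wins on the dual ball of $X_0$ by playing the sets $R(A_n)$. When II answers $R(A_n)\cap V$, he supplies his original strategy with a nonempty relatively open subset of $A_n\cap R^{-1}(V)$ on which $e_\gamma$ oscillates by less than $1/n$. Then $R$ is injective on $\bigcap A_n$, so $\bigcap R(A_n)$ has at least two points.

By Theorem 3.1 there is a Lipschitz function $f$ on $X_0$ without subgradients. Let $\Omega$ be its epigraph in $X=X_0\oplus\mathbb Re_\gamma$. A nonzero normal can occur only at a point $(x,f(x))$. It has the form $(x^*,-\alpha)$ with $\alpha\ge0$ and $x^*\le\alpha\,d^-f(x;\cdot)$. If $\alpha=0$, then $x^*=0$. If $\alpha>0$, then $x^*/\alpha\in\partial^-f(x)$. Both cases are impossible, so (v) fails. $\square$

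**3.3. Theorem.** *If $X$ is any Banach space for which the dual ball of $X\times X$ is weakly Stegall, then (EP) and (SR) hold in $X$. Conversely, if $X$ has a strong basis modulo a separable subspace, then each of (EP) and (SR) implies the conditions of Theorem 3.2. Hence, if such a space is isomorphic to its square, then (VP), (EP) and (SR) are each equivalent to $B^*$ being weakly Stegall.*

**Proof.** For the converse, apply (EP) to a nonempty closed set $\Omega\ne X$ and to the singleton of one of its boundary points. This gives (v). Applying (SR) to a Lipschitz function and its negative gives (iv).

We prove the first assertion. Take $\bar x=0$ and a small $\theta>0$.

For (SR), assume that $\varphi_i(0)=0$, that $\varphi_1$ is $l$-Lipschitz on $B_r(0)$, and that $\varphi_1+\varphi_2\ge0$ there. Put $f(x,y):=\varphi_1(x)+\varphi_2(y)$ on $B_r(0)\times B_r(0)$, and $f:=\infty$ elsewhere. Apply Theorem 2.5 with
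$$G(x,y)=p(x,y):=l\|x-y\|+\theta(\|x\|+\|y\|).$$
The minimum point satisfies $(f+p)(x_1,x_2)\le2\eta$. Since $f(x,y)+l\|x-y\|\ge0$, it follows that
$$\|x_1\|+\|x_2\|\le2\eta/\theta,\qquad-\varphi_1(x_2)\le\varphi_2(x_2)\le2\eta-\varphi_1(x_1).$$
For small $\eta$ these give the required estimates on points and values. Write $\nabla g(x_1,x_2)=-(x_1^*,x_2^*)$. Then $x_i^*\in\partial^-\varphi_i(x_i)$. Also $\|x_1^*+x_2^*\|\le2\theta$, because $p(h,h)=2\theta\|h\|$.

For (EP), choose $r$ with $B_{2r}(0)\subset U$. Take $2\theta<r$ and an admissible vector $a$ with $\|a\|<\min\{\theta^2,r\}$. Put $K:=(\Omega_1\cap B_r(0))\times(\Omega_2\cap B_r(0))$. Then $x+a-y\ne0$ for $(x,y)\in K$. Ekeland's principle gives $(u,v)\in K$ with $\|u\|+\|v\|\le\theta$ that minimizes
$$\|x+a-y\|+\theta(\|x-u\|+\|y-v\|)$$
on $K$. Apply Theorem 2.5 to the indicator function of $K$, with
$$G(x,y):=\|x+a-y\|+2\theta(\|x-u\|+\|y-v\|),\qquad p(x,y):=\|x-y\|+2\theta(\|x\|+\|y\|).$$
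The minimum point satisfies $\|x_1-u\|+\|x_2-v\|\le2\eta/\theta$. For small $\eta$ we therefore have $\|x_i\|<2\theta$, and $w:=x_1+a-x_2$ satisfies $\|w\|\ge\|u+a-v\|/2>0$.

Write $\nabla g(x_1,x_2)=-(x_1^*,x_2^*)$. Then $x_i^*\in N^-(x_i;\Omega_i)$ and $\|x_1^*+x_2^*\|\le4\theta$. Moreover,
$$-x_1^*(w)\ge G(x_1,x_2)-G(x_1-w,x_2)-2\eta\ge(1-2\theta)\|w\|-2\eta.$$
Thus $\|x_1^*\|\ge1-3\theta$ for small $\eta$. $\square$

**3.4. Remark.** The positive results retain the rank control of [1]. The subgradients in (SR) come from concave supports with Lipschitz constant $l+\theta$, and the normals in (EP) come from concave supports with constant $1+2\theta$. We assert differentiability of these supports only at the point of contact.

**3.5. Remark.** The passage to $X\times X$ in Theorem 3.3 is the same as in [1, Remark 3.2]. Let $X$ satisfy Definition 2.3, without being isomorphic to its square. Then any one of the three principles holds in all finite powers of $X$ exactly when all these powers have weakly Stegall dual balls.

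## 4. APPLICATIONS TO THE SKOROKHOD SPACE

Let $D$ be the space of right-continuous functions on $[0,1]$ with left limits, under the supremum norm. We identify $D$ with $C(K)$, where
$$K=\{t^-:0<t\le1\}\cup\{t^+:0\le t\le1\}$$
is the double arrow compact, with $x(t^+)=x(t)$ and $x(t^-)=x(t-)$. Members of $D^*$ are measures on $K$. The space $D$ is not weak Asplund; see [5]. We need the fact that it is a Gâteaux differentiability space, and we give a full proof.

Let $\mathcal U$ be the space of finitely supported functions on $K$. Since $K$ is first countable, each $u\in\mathcal U$ is the pointwise limit of a bounded sequence in $D$. For $\nu\in D^*$ write $\nu(u):=\int u\,d\nu$, and put
$$N(\nu):=\sum_{k\in K}|\nu(\{k\})|=\sup\{\nu(u):u\in\mathcal U,\ |u|\le1\}.$$

**4.1. Lemma.** *Let $\varphi:D\to\mathbb R$ be convex and 1-Lipschitz, let $U\subset D$ be open, and let $Z_0\subset D$ be a separable subspace. Let $u\in\mathcal U$, and suppose that $\nu'(u)>c$ for some $x'\in U$ and $\nu'\in\partial\varphi(x')$. Then there is $x\in U$ such that all $\nu\in\partial\varphi(x)$ agree on $Z_0$ and satisfy $\nu(u)>c$.*

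**Proof.** Let $s_j\to u$ pointwise, with $s_j\in D$ and $\|s_j\|\le L$. Let $Z$ be the closed span of $Z_0$, $x'$ and the $s_j$, and let $(z_i)$ be dense in its unit ball. For $r>0$ put
$$\xi:=r\sum_i2^{-i}\xi_iz_i,$$
where the $\xi_i$ are independent and uniformly distributed on $[-1,1]$.

Fix $z\in Z$. By Fubini's theorem, almost surely $\varphi$ has a two-sided derivative at $z+\xi$ in every direction $z_i$. Then all members of $\partial\varphi(z+\xi)$ agree on $Z$. Consequently $\psi(z):=\mathbb E\varphi(z+\xi)$ is convex and Gâteaux differentiable on $Z$, and
$$\nabla\psi(z)(s_j)=\mathbb E\,\nu_\xi(s_j)\qquad\text{for any choice of }\nu_\xi\in\partial\varphi(z+\xi).$$

Since $|\psi-\varphi|\le r$ on $Z$, we have $\nu'|_Z\in\partial_{2r}\psi(x')$. The Brøndsted–Rockafellar theorem gives $z\in Z$ with
$$\|z-x'\|\le\sqrt{2r},\qquad\|\nabla\psi(z)-\nu'|_Z\|\le\sqrt{2r}.$$
Thus $\mathbb E\nu_\xi(s_j)\ge\nu'(s_j)-L\sqrt{2r}$. Dominated convergence gives
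$$\mathbb E\nu_\xi(u)\ge\nu'(u)-L\sqrt{2r}.$$
For small $r$ the right side exceeds $c$, and $z+\xi\in U$ always. A suitable value of $z+\xi$ is the required point, because measures that agree on $Z$ also agree on $u$. $\square$

**4.2. Proposition.** *$D$ is a Gâteaux differentiability space.*

**Proof.** A continuous convex function agrees locally with a globally Lipschitz convex one. So it suffices to find a point of Gâteaux differentiability of a convex 1-Lipschitz function $\varphi$ in a given nonempty open set $U_0$.

Let $(y_i)$ be dense in $C[0,1]$. For each $k\in K$, fix a bounded sequence $(s_{k,j})_j$ in $D$ converging pointwise to $\mathbf 1_{\{k\}}$. Put $\theta_n:=1/n!$ and $v_0:=0$.

Given $U_{n-1}$ and $v_{n-1}\in\mathcal U$, define
$$c_n:=\sup\{N(\nu)+\nu(v_{n-1}):\nu\in\partial\varphi(U_{n-1})\}.$$
Choose $u_n\in\mathcal U$ with $|u_n|\le1$ such that $\nu(u_n+v_{n-1})>c_n-\theta_{n+1}$ for some $\nu\in\partial\varphi(U_{n-1})$. Put $v_n:=v_{n-1}+\theta_nu_n$, and let $E_n$ be the union of the supports of $u_1,\dots,u_n$.

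Lemma 4.1 gives $x_n\in U_{n-1}$ and $\nu_n\in\partial\varphi(x_n)$ with
$$\nu_n(u_n+v_{n-1})>c_n-\theta_{n+1}, \tag{4.1}$$
such that all members of $\partial\varphi(x_n)$ agree on all $y_i$ and on all $s_{k,j}$ with $k\in E_n$. Choose $j_n\ge n$ with
$$|\nu_n(s_{k,j_n})-\nu_n(\{k\})|<1/n\qquad(k\in E_n).$$
The map $\partial\varphi$ is norm-to-weak-star upper semicontinuous. Hence there is an open ball $U_n\ni x_n$, of diameter less than $1/n$ and with closure in $U_{n-1}$, such that
$$|\nu(z)-\nu_n(z)|<1/n$$
for all $\nu\in\partial\varphi(U_n)$ and all $z\in\{y_i:i\le n\}\cup\{s_{k,j_n}:k\in E_n\}$.

Let $x\in\bigcap U_n$ and $E:=\bigcup E_n$. Every $\nu\in\partial\varphi(x)$ satisfies
$$\nu(y_i)=\lim_n\nu_n(y_i)\quad(i\in\mathbb N),\qquad\nu(\{k\})=\lim_n\nu_n(\{k\})\quad(k\in E). \tag{4.2}$$

We show that $\nu$ has no atoms outside $E$. By (4.1),
$$c_{i+1}\ge N(\nu_i)+\nu_i(v_i)>c_i-\theta_{i+1}+\theta_i\nu_i(u_i).$$
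For $m>n$, summing these inequalities gives
$$c_m\ge c_n+\theta_n\nu_n(u_n)-\sum_{n<i\le m}\theta_i-\sum_{n<i<m}\theta_i.$$
On the other hand, $\nu_m\in\partial\varphi(U_{n-1})$, so
$$c_m-\theta_{m+1}<N(\nu_m)+\nu_m(v_{m-1})\le c_n+\theta_n\nu_m(u_n)+\sum_{n<i<m}\theta_i.$$
Since $\sum_{i>n}\theta_i\le\theta_n/n$, comparison yields $\nu_m(u_n)\ge\nu_n(u_n)-3/n$. By (4.2), $\nu(u_n)\ge\nu_n(u_n)-3/n$.

Combining this with (4.1) and $N(\nu)+\nu(v_{n-1})\le c_n$, we obtain
$$N(\nu)\le\nu(u_n)+\frac3n+\theta_{n+1}+\sum_{i<n}\theta_i(\nu_n-\nu)(u_i).$$
The last sum tends to zero by (4.2) and dominated convergence. Each $u_n$ is supported in $E$ and satisfies $|u_n|\le1$. Hence $N(\nu)\le\sum_{k\in E}|\nu(\{k\})|$, as claimed.

By (4.2), the difference of two members of $\partial\varphi(x)$ is therefore an atomless measure that vanishes on $C[0,1]$. By dominated convergence it vanishes on every $\mathbf 1_{[t,1]}$, and hence on $D$. So $\partial\varphi(x)$ is a singleton. $\square$

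**4.3. Theorem.** *Every finite power of $D$ is a Gâteaux differentiability space. Nevertheless:*

(i) *there is a Lipschitz function $f:D\to\mathbb R$ with $\partial^-f(x)=\partial^-(-f)(x)=\emptyset$ for all $x\in D$; in particular, $f$ is nowhere Gâteaux differentiable;*

(ii) *there is a nonempty closed set $\Omega\ne D$ with $N^-(x;\Omega)=\{0\}$ for all $x\in\Omega$;*

(iii) *each of (VP), (EP) and (SR) fails in $D$.*

**Proof.** Restriction to $n$ disjoint closed intervals, followed by rescaling, gives a bounded linear surjection $D\to D^n$. Composing convex functions with it and applying Proposition 4.2 proves the first assertion.

The space $D$ satisfies Definition 2.3 with
$$Y=C[0,1],\qquad e_t=\mathbf 1_{[t,1]},\qquad e_t^*(x)=x(t)-x(t-)\qquad(0<t\le1),$$
up to normalization. Indeed, subtracting from $x$ its finitely many jumps of size greater than $\varepsilon$ leaves a function within $2\varepsilon$ of $C[0,1]$.

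Player I has a winning strategy on the dual ball. He plays the sets $A_n$ of Dirac measures at the points of order intervals $[a_n^+,b_n^-]$, with $a_n<b_n$. Every nonempty relatively open subset of such an interval contains another one, with
$$a_n<a_{n+1}<b_{n+1}<b_n.$$
For $t\in\bigcap[a_n,b_n]$, the Dirac measures at $t^-$ and $t^+$ both belong to every $A_n$. So the dual ball is not weakly Stegall, and (ii) and (iii) follow from Theorems 3.2 and 3.3.

For (i), let $\varphi$ be the function from Theorem 3.1 and let $(P_1,P_2):D\to D\times D$ be the surjection above. Put
$$f:=\varphi\circ P_1-\varphi\circ P_2.$$
At every point, $f$ has a kink in a direction from $\ker P_2$, and $-f$ has a kink in a direction from $\ker P_1$. $\square$

The subspace $C[0,1]$ and the quotient $D/C[0,1]\cong c_0((0,1])$ both have Gâteaux smooth equivalent norms. The results of [1, 2, 15] apply to each of them, which gives the following consequence.

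**4.4. Corollary.** *None of (VP), (EP) and (SR) is a three-space property. Neither is dense Gâteaux differentiability of Lipschitz functions.*

**4.5. Remark.** Our results concern exact subgradients and normals, not their $\varepsilon$-enlargements. We do not know whether the basis assumption can be removed from Theorem 3.1, or whether a space with a function as in Theorem 4.3(i) can be weak Asplund.
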